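\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\dist}{\mathcal{D}}
\newcommand{\err}{\varepsilon}
\newcommand{\Ypred}{\widehat{Y}}
\newcommand{\ber}{\mathrm{BER}_{\dist_S}(\Ypred\,\|\,Y)}
\newcommand{\cegap}{\Delta_{\mathrm{CE}}(\Ypred)}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\jsd}{D_{\mathrm{JS}}}
\newcommand{\kl}{D_{\mathrm{KL}}}
\newcommand{\ww}{\mathbf{w}}

\title{A Short Proof of the Error Decomposition Theorem\\ for Generalized Label Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error decomposition theorem of Tachet des Combes, Zhao, Wang and Gordon bounds the gap between the source and target errors of a classifier by a label shift term plus a conditional shift term. In this paper, we prove it with one chain of three inequalities, which places both errors in the same short interval. The proof needs no auxiliary lemma and does not expand the difference of the errors. The bound it gives is exactly half of the original one, and both of its constants are optimal. Changing one definition in the proof yields the exact worst-case gap. We also shorten the proof of the same authors' sufficient conditions for generalized label shift.
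\end{abstract}

\section{Introduction}

A classifier trained on one domain can have a different error on another for two reasons: the class proportions may change, and so may its behavior within each class. Tachet des Combes et al.~\cite{gls} quantify the two effects in their \emph{error decomposition theorem} \cite[Theorem 3.1]{gls}. It is the central guarantee of their theory of \emph{generalized label shift} (GLS), and it motivates their importance-weighted algorithms. Its proof expands the error gap over the off-diagonal entries of the confusion matrices. Each entry is bounded by a lemma on mixtures of source and target conditionals with free weights. The weights are then specialized and H\"older's inequality is applied.

In this paper, we compare both errors to a common lower bound, or \emph{floor}, and show that neither is far above it. We make three contributions. First, we obtain in this way a proof of the theorem in a few lines, with no added assumption and with the right-hand side halved. Second, we use the same argument to find the best possible bound in terms of the quantities that appear in the theorem. Third, we condense the proof of the sufficient conditions for GLS \cite[Theorems 3.3 and 3.4]{gls}. Section~\ref{sec:compare} compares our proof with the shortest alternative we know.

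\section{Preliminaries}

\textbf{Notation}\quad There are $k\geq 2$ classes. The source and target domains $\dist_S$ and $\dist_T$ are distributions of an input $X$ and a label $Y\in[k]$. A representation is $Z=g(X)$, a prediction is $\Ypred=h(Z)\in[k]$, and the two errors are $\err_S:=\dist_S(\Ypred\neq Y)$ and $\err_T:=\dist_T(\Ypred\neq Y)$. We write $p:=\dist_S^Y$ and $q:=\dist_T^Y$ for the vectors of class probabilities, and
\[
a_j:=\dist_S(\Ypred\neq j\mid Y=j),\qquad b_j:=\dist_T(\Ypred\neq j\mid Y=j)
\]
for the class error rates. Thus $\err_S=p\cdot a$ and $\err_T=q\cdot b$. If a class has probability zero in a domain, its conditional distribution there may be fixed arbitrarily.

\medskip\noindent
\textbf{Divergences}\quad These are needed only for Theorem~\ref{thm:cond}. We set $\dtv(\mu,\nu):=\sup_E(\mu(E)-\nu(E))$ and $\jsd(\mu\,\|\,\nu):=\frac12\kl(\mu\,\|\,\frac{\mu+\nu}{2})+\frac12\kl(\nu\,\|\,\frac{\mu+\nu}{2})$. Pinsker's inequality states that $\kl(\mu\,\|\,\nu)\geq 2\dtv(\mu,\nu)^2$ for any probability measures $\mu,\nu$ \cite[Lemma 2.5]{tsybakov}. It holds with natural logarithms, and hence also in base $2$.

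\section{Main Results}

We state the decomposition, show that it is tight, and then turn to the conditions for GLS. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{The Error Decomposition Theorem via a Common Floor}

The statement uses two quantities from \cite{gls}.

\begin{definition}[Balanced Error Rate]
$\ber:=\max_{j\in[k]}a_j$.
\end{definition}

\begin{definition}[Conditional Error Gap]
\[
\cegap:=\max_{i\neq j}\big|\dist_S(\Ypred=i\mid Y=j)-\dist_T(\Ypred=i\mid Y=j)\big|.
\]
\end{definition}

\noindent Throughout, we abbreviate
\[
\tau:=\tfrac12\|p-q\|_1,\qquad B:=\ber,\qquad \delta:=(k-1)\cegap.
\]

\begin{theorem}[Error Decomposition Theorem]\label{thm:main}
Every classifier $\Ypred=h(g(X))$ satisfies $|\err_S-\err_T|\leq\tau B+\delta$, that is,
\[
|\err_S-\err_T|\leq\tfrac12\|\dist_S^Y-\dist_T^Y\|_1\cdot\ber+(k-1)\cegap.
\]
\end{theorem}

\noindent\textbf{Remark}\quad Doubling the right-hand side gives \cite[Theorem 3.1]{gls}. The proof (App.~\ref{app:main}) assigns to each class the smaller of its two probabilities and the smaller of its two error rates. The total error is then at most that of either domain. To recover either domain from this floor, we put back a mass $\tau$ at error rates at most $B$, and then raise each rate by at most $\delta$. Both errors therefore lie between the floor and the floor plus $\tau B+\delta$.

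\subsection{Tightness of the Decomposition}

Capping the rates of the floor at $1-\delta$ makes the same proof optimal.

\begin{theorem}[Worst-case error gap]\label{thm:tight}
If $\delta\leq1$, then
\begin{equation}\label{eq:tight}
|\err_S-\err_T|\leq\tau\min\{B,1-\delta\}+\delta.
\end{equation}
For any $k\geq2$, $\tau\in[0,1)$ and $B,\delta\in[0,1]$, the right-hand side is the supremum of the gap over all domains and classifiers with these parameters. The supremum is attained when $B+\delta\leq1$.
\end{theorem}

\noindent\textbf{Remark}\quad Taking $\delta=0$ or $B=0$ shows that neither coefficient in Theorem~\ref{thm:main} can be lowered. At $\delta=1$ the worst-case gap already reaches the trivial bound $1$.

\subsection{Conditions for Generalized Label Shift}

Following \cite{gls}, we say that $Z$ satisfies GLS when the distances
\[
d_j:=\dtv\big(\dist_S(Z\mid Y=j),\dist_T(Z\mid Y=j)\big)
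\]
all vanish. In that case $\delta=0$. In this subsection, every class has positive probability in both domains. Let $\ww_j:=q_j/p_j$, $\ww_M:=\max_j\ww_j$ and $\gamma:=\min_jq_j$. The reweighted source $\dist_S^{\ww}$ has density $\ww_Y$ with respect to $\dist_S$. It thus has the class probabilities of the target and the class conditionals of the source.

\begin{theorem}\label{thm:cond}
Let $\widetilde Z=Z$, or let $\widetilde Z=\Ypred\otimes Z$ with $Z$ a vector and $\Ypred$ one-hot encoded. Then
\[
\gamma\max_jd_j\leq\sum_jq_jd_j\leq\ww_M\err_S+\err_T+\sqrt{2\jsd\big(\dist_S^{\ww}(\widetilde Z)\,\|\,\dist_T(\widetilde Z)\big)}.
\]
\end{theorem}

\noindent\textbf{Remark}\quad The outer inequality, with $8$ in place of $2$, is \cite[Theorem 3.4]{gls}. We keep their idea of replacing $Y$ by $\Ypred$, but apply it to a single event, which removes the sums over confusion entries. Their Theorem 3.3 also follows. Indeed, suppose that a measurable partition of the feature space separates the classes in both domains and that $\dist_S^{\ww}(Z)=\dist_T(Z)$. Taking $h$ to be the index of the cell makes the right-hand side zero, so GLS holds.

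\subsection{Comparison with Other Proofs}\label{sec:compare}

Our proof of Theorem~\ref{thm:main} removes the mixture lemma of \cite{gls}, its free weights, and the double sums that follow it. The shortest other route we know is the classical split of a difference of rates into a composition effect and a rate effect, in the manner of Kitagawa~\cite{kitagawa}:
\begin{equation}\label{eq:split}
\err_S-\err_T=(p-q)\cdot a+q\cdot(a-b).
\end{equation}
The triangle inequality and two applications of H\"older's inequality bound its absolute value by $2\tau B+\delta$. Reaching $\tau B+\delta$ takes a further step that uses cancellation in $p-q$, such as recentering $a$. Separate worst-case bounds on the two terms cannot give \eqref{eq:tight} in general, since the terms can individually approach $\tau B$ and $\delta$ in absolute value.

The floor argument has no signed terms to control. It uses only the monotonicity of sums with nonnegative weights, one chain serves for both domains, and the optimal constants need no extra step. The route through \eqref{eq:split} also takes only a few lines, so our gain over it lies in these points rather than in length.

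\section{Related Work}

A binary precursor of the decomposition was proved by Zhao et al.~\cite{zhao} for the accuracy gap between demographic groups. The mixture lemma of \cite{gls} reappears in the extension to graphs by Hsu et al.~\cite[Lemma A.1]{hsu}, and Ren et al.~\cite{ren} give a decomposition for domains with different label spaces.

The closest later result is that of Guo et al.~\cite[Theorem 1]{guo}. With their mixing parameter set to zero, it implies the bound $2\tau B+\delta$, and even allows the conditional gap to be averaged over target classes. The removal of the factor $2$ from the second term is therefore already in their work. Luo and Ren~\cite{luo} bound the gap for any bounded loss by total variation distances between label marginals and between class conditionals, without the factor $B$. The proofs of \cite{guo,luo} are in supplementary files that we have not examined, which is why Section~\ref{sec:compare} compares with \eqref{eq:split} directly.

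Removing the common mass $\min(p,q)$ of two distributions is the standard device behind maximal coupling \cite[Section 4.2]{levin}. Our proof applies it to the class probabilities and the class error rates at the same time.

\section{Conclusion and Future Work}

We have proved the error decomposition theorem, with optimal constants, by placing both errors just above a common floor. Theorem~\ref{thm:tight} shows that a better bound must use more information than $\tau$, $B$ and $\delta$. Since $\delta$ depends on target labels, it would be useful to find equally tight bounds in terms of quantities that can be estimated without them.

\appendix
\section{Omitted Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Theorem~\ref{thm:main}.} Every classifier satisfies $|\err_S-\err_T|\leq\tau B+\delta$.

\begin{proof}
Let $m:=\min(p,q)$ and $c:=\min(a,b)$, entrywise. Each of $a_j,b_j$ is a sum over the $k-1$ wrong labels, so they differ by at most $\delta$, and both lie in $[c_j,c_j+\delta]$. Hence
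\begin{equation}\label{eq:chain}
m\cdot c\;\leq\;p\cdot a\;\leq\;p\cdot c+\delta\;\leq\;m\cdot c+\tau B+\delta.
\end{equation}
The last step holds because $c_j\leq B$ and $p-m$ is nonnegative with total mass $\frac12\sum_j(p_j-q_j+|p_j-q_j|)=\tau$. The same chain holds with $(q,b)$ in place of $(p,a)$. So $\err_S=p\cdot a$ and $\err_T=q\cdot b$ lie in one interval of length $\tau B+\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
For the upper bound, take $c_j:=\min\{a_j,b_j,1-\delta\}\geq0$. As $a_j,b_j\leq1$, both still lie in $[c_j,c_j+\delta]$. The chain \eqref{eq:chain} now holds for both domains with $\min\{B,1-\delta\}$ in place of $B$, which proves \eqref{eq:tight}.

For tightness, let $X$ take values in $[k]$ and let $\Ypred=Z=X$. Let $e_1,e_2$ be the first two unit vectors and $u$ a probability vector with positive entries. Set
\[
p=(1-\tau)u+\tau e_1,\qquad q=(1-\tau)u+\tau e_2,\qquad a=Be_2,\qquad b_j=\min\{1,a_j+\delta\}.
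\]
Given $Y=j$, let $X$ take each value other than $j$ with probability $a_j/(k-1)$ in the source and $b_j/(k-1)$ in the target. Every class is present in both domains. The parameters are as required, since $\frac12\|p-q\|_1=\tau$, $\max_ja_j=B$ and $(k-1)\cegap=\max_j(b_j-a_j)=b_1-a_1=\delta$. Moreover,
\[
\err_T-\err_S=\tau\min\{1,B+\delta\}+(1-\tau)\,u\cdot(b-a).
\]
If $B+\delta\leq1$, then $u\cdot(b-a)=\delta$ for every $u$. In general, $u\cdot(b-a)\to\delta$ as $u\to e_1$. Substituting $\delta$ for $u\cdot(b-a)$ gives the right-hand side of \eqref{eq:tight}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}

\begin{proof}
The first inequality holds because $q_j\geq\gamma$. For the second, write $P=\dist_S^{\ww}$ and $Q=\dist_T$, and fix measurable subsets $E_1,\dots,E_k$ of the feature space. The events $A=\{Z\in E_Y\}$ and $A'=\{Z\in E_{h(Z)}\}$ coincide on $\{\Ypred=Y\}$. The complement of that event has probability at most $\ww_M\err_S$ under $P$, and probability $\err_T$ under $Q$. Therefore
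\begin{align*}
\sum_jq_j\big(\dist_S(Z\in E_j\mid Y=j)-\dist_T(Z\in E_j\mid Y=j)\big)
&=P(A)-Q(A)\\
&\leq\ww_M\err_S+\err_T+P(A')-Q(A').
\end{align*}
The event $A'$ is determined by $Z$, and hence by $\widetilde Z$, since the blocks of $\Ypred\otimes Z$ sum to $Z$. So $P(A')-Q(A')\leq t$, where $t:=\dtv(P(\widetilde Z),Q(\widetilde Z))$. Both laws of $\widetilde Z$ are at distance $t/2$ from their average, so Pinsker's inequality gives $\jsd(P(\widetilde Z)\,\|\,Q(\widetilde Z))\geq t^2/2$. Taking the supremum over $E_1,\dots,E_k$ finishes the proof.
\end{proof}

\end{document}
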